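# A Simple Analysis of Online Non-convex Learning in Dynamic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the guarantees of Xu and Zhang [2024] for online learning with non-convex Lipschitz losses and an approximate optimization oracle. With a sufficiently accurate oracle, their algorithms attain $O(T^{2/3}(V_T+1)^{1/3})$ dynamic regret and $O(\sqrt{\tau\log T})$ strongly adaptive regret. The difficulty of their analysis lies in two imported theorems, one on follow the perturbed leader (FTPL) and one on AdaNormalHedge. First, we replace the analysis of FTPL by a two-point inequality for the optimal perturbed value, which needs neither a be-the-leader lemma nor stability of the predictions. Next, we derive the potential inequality of AdaNormalHedge from $\cosh z\le e^{z^2/2}$. This gives short proofs of all four of their theorems, for the same algorithms and under the same assumptions. The only results we quote are Hoeffding's lemma and Jensen's inequality.

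## 1 Introduction

In round $t=1,\dots,T$ of an online learning problem, a learner picks $\mathbf x_t\in\mathcal K\subseteq\mathbb R^d$, observes a function $f_t$, and pays $f_t(\mathbf x_t)$. Its regret on an interval $I\subseteq[T]$ is

$$\mathrm{Reg}(I)=\sum_{t\in I}f_t(\mathbf x_t)-\inf_{\mathbf x\in\mathcal K}\sum_{t\in I}f_t(\mathbf x).$$

When the environment changes, $\mathrm{Reg}([T])$ says little, and two other measures are used. **Dynamic regret** [Zinkevich, 2003] compares the learner with the best decision of each round. It is bounded in terms of the variation $V_T$ of the losses [Besbes et al., 2015]:

$$R_D^*=\sum_{t=1}^T\Big(f_t(\mathbf x_t)-\inf_{\mathcal K}f_t\Big),\qquad V_T=\sum_{t=2}^T\sup_{\mathcal K}|f_t-f_{t-1}|.$$

**Strongly adaptive regret** [Daniely et al., 2015] looks at the worst interval of a given length:

$$R_A(T,\tau)=\max_{I\subseteq[T],\ |I|=\tau}\mathrm{Reg}(I).$$

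Xu and Zhang [2024] bounded both measures without convexity. Their main results are a dynamic regret bound for unknown $V_T$ (Theorem 2) and a strongly adaptive regret bound (Theorem 3). We prove both from first principles, along with their Theorems 1 and 4. Table 1 shows what changes.

**Table 1:** The two difficult steps.

| Step | Analysis used by Xu and Zhang | This paper |
|---|---|---|
| Regret of FTPL | Be-the-leader induction, two monotonicity lemmas, a split into events for each coordinate, and a self-bounding stability estimate | One two-point inequality and one shift of the noise (Lemma 1) |
| Potential of AdaNormalHedge | Convexity, then a case analysis and a Taylor expansion | Convexity, then one chain of inequalities (Lemma 3) |

Our contributions are as follows.

- We bound the loss of FTPL directly by a telescoping term plus a second difference. The oracle's error enters once, and no minimizer needs to exist. The leading constant drops from $125$ to $1$.
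- We give a case-free proof of the potential inequality for AdaNormalHedge.
- We bound $\mathbb E[R_A(T,\tau)]$ with the maximum inside the expectation, as Theorem 3 states. The original proof has it outside.

## 2 Related Work

**Online Convex Optimization and Experts.** Restarting is due to Besbes et al. [2015], and Zhang et al. [2018] used the same block argument to pass from adaptive to dynamic regret. Geometric covering intervals come from Daniely et al. [2015]. The analysis of Hedge and the exponential-moment bound for a maximum are textbook material [Cesa-Bianchi and Lugosi, 2006]. We include these short arguments for completeness and claim no novelty for them.

AdaNormalHedge is due to Luo and Schapire [2015], who build on Lemma 2 of Luo and Schapire [2014]. We keep their potential, their reduction by convexity to steps $\pm1$, and their summation over experts. What we replace is the estimate for a step $\pm1$.

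**Online Non-convex Learning.** Agarwal et al. [2019] proved $O(T^{2/3})$ regret for non-convex FTPL. Suggala and Netrapalli [2020] reached $O(\sqrt T)$ by estimating $\mathbb E\|\mathbf x_t-\mathbf x_{t+1}\|_1$, and the recent analysis of Charikar et al. [2026] still relies on that estimate.

The closest argument we know is in the revised arXiv version of Hazan's book [Hazan, Lemma 14.3]. It already works with the optimal perturbed value and a symmetry argument, so we do not claim those ideas. It has the classical two parts: a comparison with hindsight leaders, whose measurable selection uses compactness, and a stability lemma involving an auxiliary random vector. Our Lemma 1 needs no hindsight leaders and no auxiliary randomness. It also applies directly to the one-sided exponential noise and approximate oracle required here. We have seen only excerpts of that chapter, so this comparison concerns structure and not constants.

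For linear losses, the use of the optimal perturbed value as a potential was developed by Abernethy et al. [2014]. Shifting exponential noise goes back to Kalai and Vempala [2005].

## 3 Preliminaries

We use the setting of Xu and Zhang [2024]. The losses are fixed in advance, $T\ge2$, and all random draws are fresh.

**Assumption 1.** *$\|\mathbf x-\mathbf y\|_\infty\le D$ for all $\mathbf x,\mathbf y\in\mathcal K$.*

**Assumption 2.** *$|f_t(\mathbf x)-f_t(\mathbf y)|\le L\|\mathbf x-\mathbf y\|_1$ for all $t$ and all $\mathbf x,\mathbf y\in\mathcal K$.*

Thus each $f_t$ takes values in an interval of length $B=dDL>0$. The $O(\cdot)$ notation treats $d,D,L$ as constants.

**Definition 1.** An $(\alpha,\beta)$-approximate oracle maps $(F,\sigma)$, measurably in $\sigma\in\mathbb R^d$, to a point $\mathbf x\in\mathcal K$ such that

$$\langle\sigma,\mathbf x\rangle-F(\mathbf x)\ \ge\ \sup_{\mathbf y\in\mathcal K}\{\langle\sigma,\mathbf y\rangle-F(\mathbf y)\}-\alpha-\beta\|\sigma\|_1 .$$

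In each round, **FTPL** draws $\sigma$ with independent exponential coordinates of rate $\eta$. It plays the oracle's answer to $(F,\sigma)$, where $F$ is the sum of the losses it has seen. We call it *tuned for length $n$* if $\eta=1/\sqrt{dn}$. Our bounds use the quantities

$$\kappa(n)=d^{3/2}D(L^2+1)+\alpha\sqrt n+d^{3/2}\beta n,\qquad \Lambda=\ln\big(1+T(1+\log_2T)\big).$$

**Remark.** The explicit constants printed by Xu and Zhang contain two slips, neither of which affects their asymptotic statements. Once these are corrected, our explicit bounds are at most theirs. Appendix B gives the details and shows that the printed constants cannot be kept.

## 4 Dynamic Regret for Non-convex Losses

### 4.1 FTPL-D

This algorithm cuts $[T]$ into consecutive blocks of length $\gamma\in[T]$, the last possibly shorter. On each block it runs a new copy of FTPL tuned for length $\gamma$.

**Theorem 1.** *Under Assumptions 1 and 2, FTPL-D satisfies*

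$$\mathbb E[R_D^*]\le \frac{2\kappa(\gamma)T}{\sqrt\gamma}+2\gamma V_T .$$

*For $\gamma=\min\{\lfloor(T/V_T)^{2/3}\rfloor,T\}$, read as $1$ if it is zero,*

$$\mathbb E[R_D^*]=O\big((1+\alpha\sqrt T+\beta T)\,T^{2/3}(V_T+1)^{1/3}\big).\tag{1}$$

### 4.2 FTPL-D+

Let $N=\lfloor\log_2T\rfloor$ and $\rho=B^{-1}\sqrt{8\ln N/T}$. Expert $i\in[N]$ runs FTPL-D with $\gamma=2^i$ and proposes $\mathbf x_t^i$. The learner plays this point with probability

$$w_t^i\ \propto\ \exp\Big(-\rho\sum_{s<t}f_s(\mathbf x_s^i)\Big).$$

**Theorem 2.** *Under Assumptions 1 and 2, FTPL-D+ satisfies (1), with no knowledge of $V_T$.*

## 5 Adaptive Regret for Non-convex Losses

The geometric covering (GC) intervals are $[i2^k,(i+1)2^k-1]$ for integers $i\ge1$ and $k\ge0$. **FTPL-A** runs a copy of FTPL on each GC interval $J$, tuned for length $|J|$. This copy proposes $\mathbf x_{t,J}$ in round $t\in J$. At most $1+\log_2T$ copies are active in any round.

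The copies are combined by AdaNormalHedge. For $|R|\le C$, set

$$\Phi(R,C)=\exp\frac{[R]_+^2}{3C},\qquad w(R,C)=\frac{\Phi(R+1,C+1)-\Phi(R-1,C+1)}2,$$

where $[R]_+=\max\{R,0\}$ and $\Phi(0,0)=1$. Each $J$ has a state $(R_J,C_J)$, initially $(0,0)$. Round $t$ has three steps.

1. Draw $J\ni t$ with probability $p_{t,J}\propto w(R_J,C_J)$, uniformly if all these weights vanish, and play $\mathbf x_t=\mathbf x_{t,J}$.
2. Compute $\tilde f_t=\sum_{J\ni t}p_{t,J}f_t(\mathbf x_{t,J})$ and $r_{t,J}=(\tilde f_t-f_t(\mathbf x_{t,J}))/B\in[-1,1]$.
3. For every $J\ni t$, add $(r_{t,J},|r_{t,J}|)$ to $(R_J,C_J)$.

**Theorem 3.** *Under Assumptions 1 and 2, FTPL-A satisfies, for every $\tau\in[T]$,*

$$\mathbb E[R_A(T,\tau)]\le\big(7\kappa(\tau)+8B\sqrt{3\Lambda}\big)\sqrt\tau=O\big(\sqrt{\tau\log T}+\alpha\tau+\beta\tau^{3/2}\big).$$

The same algorithm also controls dynamic regret.

**Theorem 4.** *Under Assumptions 1 and 2, FTPL-A satisfies*

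$$\mathbb E[R_D^*]=\tilde O\big((1+\alpha\sqrt T+\beta T)\,T^{2/3}(V_T+1)^{1/3}\big),$$

*where $\tilde O$ hides logarithmic factors in $T$.*

**Remark.** Taking $\alpha=O(T^{-1/2})$ and $\beta=O(T^{-1})$ gives the rates in the abstract.

## 6 Conclusion and Future Work

The guarantees for FTPL-D, FTPL-D+ and FTPL-A follow from two elementary estimates, (2) and (7) below, together with standard summation arguments. Our analysis keeps the factor $d^{3/2}$ of the earlier one. We leave open whether a different choice of shifts in (2) can reduce it.

## References

- J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online linear optimization via smoothing. *COLT*, 2014.
- N. Agarwal, A. Gonen, and E. Hazan. Learning in non-convex games with an optimization oracle. *COLT*, 2019.
- O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 63(5), 2015.
- N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
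- M. Charikar, C. Pabbaraju, and A. Tewari. From non-convex to strongly convex: Curvature-adaptive FTPL for online optimization. arXiv:2606.02948, 2026.
- A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. *ICML*, 2015.
- E. Hazan. *Introduction to Online Convex Optimization*. arXiv:1909.05207, revised version, Chapter 14.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.
- H. Luo and R. E. Schapire. A drifting-games analysis for online learning and applications to boosting. *NIPS*, 2014.
- H. Luo and R. E. Schapire. Achieving all with no parameters: AdaNormalHedge. *COLT*, 2015.
- A. S. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. *ALT*, 2020.
- Z. Xu and L. Zhang. Online non-convex learning in dynamic environments. *NeurIPS*, 2024.
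- L. Zhang, T. Yang, R. Jin, and Z.-H. Zhou. Dynamic regret of strongly adaptive methods. *ICML*, 2018.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Theoretical Analysis

We use Hoeffding's lemma [Cesa-Bianchi and Lugosi, 2006, Lemma A.1]: if $X$ takes values in an interval of length $b$, then $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2b^2/8}$ for all real $\lambda$. For a random sign, it reads $\cosh\lambda\le e^{\lambda^2/2}$.

### A.1 Proof of Theorem 1

We begin with a single run of FTPL.

**Lemma 1.** *The expected regret of FTPL over $n$ rounds is at most*

$$n\Big(\eta d^2L^2D+\alpha+\frac{\beta d}\eta\Big)+\frac{dD}\eta .$$

*In particular, it is at most $\kappa(\gamma)\sqrt\gamma$ if FTPL is tuned for length $\gamma\ge n$.*

*Proof.* Let $F_t=f_1+\dots+f_t$, with $F_0=0$, and define

$$M_t(\sigma)=\sup_{\mathbf y\in\mathcal K}\{\langle\sigma,\mathbf y\rangle-F_t(\mathbf y)\}.$$

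This function is finite and Lipschitz on $\mathbb R^d$. Fix $t$ and $\sigma$, and let $\mathbf x$ be the point played in round $t$ with noise $\sigma$. Write $M=M_{t-1}$, $G=\langle\sigma,\cdot\rangle-F_{t-1}$ and $h=dL$.

Take any $\mathbf y\in\mathcal K$ and any coordinate $j$. Bound $M(\sigma+h\mathbf e_j)$ from below using whichever of $\mathbf x,\mathbf y$ has the larger $j$-th coordinate, and $M(\sigma-h\mathbf e_j)$ using the other. This gives

$$M(\sigma+h\mathbf e_j)+M(\sigma-h\mathbf e_j)\ \ge\ G(\mathbf x)+G(\mathbf y)+h|x_j-y_j|.\tag{2}$$

Average over $j$. The last term becomes $L\|\mathbf x-\mathbf y\|_1\ge f_t(\mathbf x)-f_t(\mathbf y)$. The supremum of $G(\mathbf y)-f_t(\mathbf y)$ over $\mathbf y$ is $M_t(\sigma)$, and the oracle guarantees $G(\mathbf x)\ge M(\sigma)-\alpha-\beta\|\sigma\|_1$. Hence

$$f_t(\mathbf x)\le M_{t-1}(\sigma)-M_t(\sigma)+\alpha+\beta\|\sigma\|_1+\frac1d\sum_{j=1}^d\big[M(\sigma+h\mathbf e_j)-2M(\sigma)+M(\sigma-h\mathbf e_j)\big].\tag{3}$$

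To bound the $j$-th bracket, let $[a,a+D]$ contain the $j$-th coordinate of every point of $\mathcal K$. Then

$$u(\sigma):=M(\sigma)-M(\sigma-h\mathbf e_j)-ha\in[0,hD],$$

and the bracket equals $u(\sigma+h\mathbf e_j)-u(\sigma)$. The exponential distribution is memoryless, so

$$\mathbb E\,u(\sigma)\ge\mathbb E\big[u(\sigma)\mathbf 1\{\sigma_j\ge h\}\big]=e^{-\eta h}\,\mathbb E\,u(\sigma+h\mathbf e_j).$$

The bracket therefore has expectation at most $(1-e^{-\eta h})hD\le\eta d^2L^2D$.

Take expectations in (3) and sum over $t$. The noise has the same law in every round, so the terms $\mathbb E[M_{t-1}-M_t]$ telescope. The lemma follows from $M_0(\sigma)-M_n(\sigma)\le\inf_{\mathcal K}F_n+D\|\sigma\|_1$ and $\mathbb E\|\sigma\|_1=d/\eta$. ∎

Next is the block argument of Besbes et al. [2015].

**Lemma 2.** *Cut $[T]$ into consecutive blocks of length $\gamma\in[T]$, the last possibly shorter. If a learner has expected regret at most $A\sqrt\gamma$ on each block, with $A\ge0$, then $\mathbb E[R_D^*]\le 2AT/\sqrt\gamma+2\gamma V_T$.*

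*Proof.* Let a block $J$ begin at round $s$, and put $V_J=\sum_{t\in J,\,t>s}\sup|f_t-f_{t-1}|$. Every $f_t$ with $t\in J$ is uniformly within $V_J$ of $f_s$, so

$$\inf\sum_{t\in J}f_t\ \le\ |J|(\inf f_s+V_J)\ \le\ \sum_{t\in J}\inf f_t+2\gamma V_J .$$

Thus $J$ contributes at most $A\sqrt\gamma+2\gamma V_J$ to $\mathbb E[R_D^*]$. There are at most $2T/\gamma$ blocks, and $\sum_JV_J\le V_T$. ∎

The two lemmas give the first claim of Theorem 1.

If $V_T>T$, every learner satisfies $R_D^*\le BT\le BT^{2/3}V_T^{1/3}$. We may therefore assume $V_T\le T$ in all the asymptotic dynamic regret bounds. Put $\gamma_*=\min\{(T/V_T)^{2/3},T\}\in[1,T]$, with $\gamma_*=T$ if $V_T=0$. Both $T/\sqrt{\gamma_*}$ and $\gamma_*V_T$ are at most $T^{2/3}(V_T+1)^{1/3}$, so

$$\frac T{\sqrt\gamma}+\gamma V_T\le4\,T^{2/3}(V_T+1)^{1/3}\qquad\text{for all }\gamma\in[\gamma_*/2,\,2\gamma_*].\tag{4}$$

This range contains $\gamma=\lfloor\gamma_*\rfloor$. Since $\kappa(\gamma)\le\kappa(T)=O(1+\alpha\sqrt T+\beta T)$, we obtain (1). ∎

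### A.2 Proof of Theorem 2

Let $\tilde f_t=\sum_iw_t^if_t(\mathbf x_t^i)$, so that $\mathbb E\tilde f_t=\mathbb Ef_t(\mathbf x_t)$. For every expert $k$, the definition of the weights and Hoeffding's lemma give

$$\frac1Ne^{-\rho\sum_tf_t(\mathbf x_t^k)}\le\frac1N\sum_ie^{-\rho\sum_tf_t(\mathbf x_t^i)}=\prod_{t=1}^T\sum_iw_t^ie^{-\rho f_t(\mathbf x_t^i)}\le e^{-\rho\sum_t\tilde f_t+T\rho^2B^2/8}.$$

Taking logarithms,

$$\sum_t\tilde f_t-\sum_tf_t(\mathbf x_t^k)\le B\sqrt{\tfrac12T\ln N}=O(T^{2/3}).\tag{5}$$

If $N=1$, the left side of (5) is zero and the bound is immediate.

Some $k\in[N]$ has $2^k\in[\gamma_*/2,2\gamma_*]$. By Theorem 1 and (4), this expert satisfies (1). Adding the expectation of (5) completes the proof. ∎

### A.3 Proof of Theorem 3

We first bound the growth of the potential in one round.

**Lemma 3.** *If $|R|\le C$ and $|r|\le1$, then $\Phi(R+r,C+|r|)\le\Phi(R,C)+w(R,C)\,r+1$.*

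*Proof.* On the cone $|R|\le C$ we have $\Phi(R,C)=\sup_{\lambda\ge0}e^{2\lambda R-3\lambda^2C}$, so $\Phi$ is convex there. The point $(R+r,C+|r|)$ is the average of $(R,C)$ and $(R\pm1,C+1)$ with weights $1-|r|$ and $(|r|\pm r)/2$. Hence

$$\Phi(R+r,C+|r|)\le(1-|r|)\Phi(R,C)+|r|S+w(R,C)\,r,\tag{6}$$

where $S$ is the mean of the two values $\Phi(R\pm1,C+1)$. It suffices to show that $S\le\Phi(R,C)+1$.

Put $z=[R]_+$, $\theta=\frac1{3(C+1)}\le\frac13$ and $v=\ln\Phi(R,C)\ge0$, so that $\theta z^2=(1-3\theta)v$. Since $[R\pm1]_+^2\le(z\pm1)^2$,

$$S\le e^{\theta+\theta z^2}\cosh(2\theta z)\le e^{\theta+(1+2\theta)(1-3\theta)v}\le e^{\theta+(1-\theta)v}\le\theta e+(1-\theta)e^v\le1+\Phi(R,C).\tag{7}$$

The second step is $\cosh(2\theta z)\le e^{2\theta^2z^2}$, and the fourth is convexity of the exponential. ∎

**GC intervals.** In every round, $\sum_{J\ni t}w(R_J,C_J)\,r_{t,J}=0$ by the definition of $\tilde f_t$. The sum $\sum_J(\Phi(R_J,C_J)-1)$ over all GC intervals has nonnegative terms and starts at zero. By Lemma 3, it grows by at most $1+\log_2T$ per round. Thus $\Phi(R_J,C_J)\le e^\Lambda$ at all times. At the end of a GC interval $J\subseteq[T]$ we have $C_J\le|J|$, and so

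$$\sum_{t\in J}\big(\tilde f_t-f_t(\mathbf x_{t,J})\big)=BR_J\le B\sqrt{3\Lambda|J|}.\tag{8}$$

**General intervals.** Let $|I|=\tau$, and let $\mathcal P$ consist of the maximal GC intervals contained in $I$. Singletons are GC intervals, and any two GC intervals are nested or disjoint, so $\mathcal P$ partitions $I$.

No length occurs three times in $\mathcal P$. Otherwise both equal-length neighbors of the middle interval would lie in $I$, and it would merge with one of them into a larger GC interval. Therefore

$$\sum_{J\in\mathcal P}\sqrt{|J|}\le2\sqrt\tau\sum_{k\ge0}2^{-k/2}\le7\sqrt\tau .$$

We have $\mathrm{Reg}(I)\le\sum_{J\in\mathcal P}\mathrm{Reg}(J)$. Applying (8) and Lemma 1 to each $J$ gives, for every outcome of the random draws,

$$\mathrm{Reg}(I)\le7\big(\kappa(\tau)+B\sqrt{3\Lambda}\big)\sqrt\tau+Z_I,\tag{9}$$

where

$$Z_I=\sum_{J\in\mathcal P}\sum_{t\in J}\Big(\big[f_t(\mathbf x_{t,J})-\mathbb Ef_t(\mathbf x_{t,J})\big]+\big[f_t(\mathbf x_t)-\tilde f_t\big]\Big).$$

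Since $\mathbb EZ_I=0$, this already bounds $\max_I\mathbb E[\mathrm{Reg}(I)]$, the quantity treated in the original proof.

**The maximum over intervals.** In each round, reveal first the perturbations and then the sampled expert. Then $Z_I$ is a sum of $2\tau$ martingale differences, each conditionally confined to an interval of length $B$. Repeated use of Hoeffding's lemma gives $\mathbb Ee^{\lambda Z_I}\le e^{\lambda^2B^2\tau/4}$. There are at most $T$ intervals of length $\tau$, so by Jensen's inequality

$$\mathbb E\max_IZ_I\le\inf_{\lambda>0}\frac1\lambda\ln\sum_I\mathbb Ee^{\lambda Z_I}\le\inf_{\lambda>0}\Big(\frac{\ln T}\lambda+\frac{\lambda B^2\tau}4\Big)=B\sqrt{\tau\ln T}\le B\sqrt{3\Lambda\tau}.$$

Together with (9), this proves the theorem. ∎

### A.4 Proof of Theorem 4

By Theorem 3, Lemma 2 applies to FTPL-A for every $\gamma$, with $A=7\kappa(T)+8B\sqrt{3\Lambda}$. Taking $\gamma=\lfloor\gamma_*\rfloor$ and using (4) gives

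$$\mathbb E[R_D^*]=O\big((\sqrt{\log T}+\alpha\sqrt T+\beta T)\,T^{2/3}(V_T+1)^{1/3}\big).\qquad∎$$

## B Comparison with the Original Statements

This appendix is not needed for the proofs. Xu and Zhang state their explicit bounds with

$$c(\alpha,\beta,n)=125DL^2d^{3/2}+\frac{(21\beta n+D)d^{3/2}}{20}+\frac{21\alpha\sqrt n}{20}+2dL\beta n,$$

$$g(T)=1+\ln T+\ln(1+\log_2T)+\ln\frac{5+3\ln(1+T)}2 .$$

Their paper has three slips, two in the constants and one in the description of FTPL-A.

1. The term $Dd^{3/2}/20$ in $c$ should be $Dd^{3/2}$, which is what the proof of Suggala and Netrapalli [2020] gives.
2. Their Theorem 3 prints $8\sqrt{3dDL\,g(T)}$, whereas its proof, in their equation (46), arrives at $8dDL\sqrt{3g(T)}$. We use the latter.
3. Their weight function prints $\Phi(R+1,C-1)$ in place of $\Phi(R-1,C+1)$. We use the definition of Luo and Schapire [2015], on which their proof relies.

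After the first correction, $\kappa(n)\le c(\alpha,\beta,n)$ term by term. For $L\ge1/11$ this holds even with $c$ as printed. Also $\Lambda\le g(T)$. Our Theorems 1 and 3 therefore imply their bounds $2cT/\sqrt\gamma+2\gamma V_T$ and $(8c+8dDL\sqrt{3g(T)})\sqrt\tau$.

For small $L$, the printed $c$ makes both explicit bounds false. Take $\mathcal K=[0,1]$, an exact oracle, and $f_t(x)=Lx$ with $L=n^{-1/2}$, where $n$ is a power of two. A copy of FTPL that is tuned for length $m$ and has seen $s<m$ losses plays $1$ with probability $e^{-Ls/\sqrt m}\ge e^{-\sqrt{s/n}}$.

Consider FTPL-D with $\gamma=T=n$, or FTPL-A on $[n,2n-1]$ with $T=2n-1$. In the $(s+1)$-st of these $n$ rounds, every active copy has seen at most $s$ losses, and the choice of copy is independent of the current noise. The expected regret is therefore at least

$$\frac1{\sqrt n}\sum_{s=0}^{n-1}e^{-\sqrt{s/n}}\ \ge\ \sqrt n\int_0^1e^{-\sqrt y}\,dy=\Big(2-\frac4e\Big)\sqrt n>0.52\sqrt n .$$

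Here $V_T=0$, and the printed bounds of their Theorems 1 and 3 are $(0.1+o(1))\sqrt n$ and $(0.4+o(1))\sqrt n$, respectively.
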